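\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\gl}{\gamma_{\rm lin}}
\begin{document}
\title{Exact Realization of Non-Linear Frequency Responses with Finitely Many Harmonics by Convergent Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the inverse of closed-loop frequency analysis: which steady-state responses belong to a convergent system, and at what incremental gain? The responses are prescribed on periodic inputs whose fundamental frequency ranges over a compact interval. Inputs and outputs have zero mean and a bounded number of harmonics. The dependence on the frequency is Lipschitz, and the dependence on amplitudes and phases may be non-linear. First, it is shown that the infimum of the incremental $L_2$ gains of the finite-dimensional, exponentially convergent systems which produce these responses exactly is their Lipschitz constant in the RMS norm. Causality adds no further constraint. The same holds for a smooth linear response prescribed on sums of a bounded number of sinusoids. Then, for a linear plant satisfying a rank condition on the band, the closed-loop infimum is shown to be the larger of the closed-loop RMS Lipschitz constant and the linear $H_\infty$ optimum. For amplitude-independent describing functions with odd harmonics the constant is evaluated to within $5.5\%$, and a sharp bound on the pseudo-sensitivity follows. These are existence results: the controllers have very high order.
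\end{abstract}

\section{Introduction}\label{s1}
\IEEEPARstart{L}{inear} controllers cannot have an arbitrary frequency response, because causality ties the gain to the phase. Reset elements, from the Clegg Integrator (CI) \cite{clegg} to the Constant in gain Lead in phase compensator \cite{cglp}, are used to loosen this tie. Their Describing Functions (DF) have a phase advantage \cite{guo}, which is accompanied by high order harmonics. These are measured by the Higher-Order Sinusoidal Input Describing Functions (HOSIDF) \cite{nuij}.

A frequency response is meaningful for a convergent system, which has one attractive steady state for each input \cite{pavlov}. On this basis Dastjerdi \emph{et al.} \cite{src} have derived closed-loop HOSIDFs and pseudo-sensitivities of reset control systems, and have considered inputs with several harmonics. They have also shown that controllers with the same DF can perform very differently, which has led to methods for shaping the harmonics, for example \cite{cai}. A general non-linear loop-shaping problem has recently been formulated in \cite{more}. To shape such responses one needs to know which of them can occur.

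One necessary condition is known. The incremental $L_2$ gain bounds the ratio between the RMS distance of two periodic responses and that of the two inputs \cite{kreb}. This condition does not involve causality, and for linear systems it is far from sufficient. Some consequences of causality persist for non-linear systems: non-linear controllers do not improve the $H_\infty$ optimum of a linear plant \cite{kp}, and a waterbed effect appears when attenuation is required for all signals in a band \cite{shamma}. On the constructive side, linear filters followed by a static map approximate any fading memory operator which is already causal \cite{bc}. They also reproduce steady states exactly in output regulation \cite{mpi}, but without a prescribed gain. Operators with incremental bounds are fitted to finitely many trajectories in \cite{vws}.

In this paper the RMS condition is shown to be sufficient, up to an arbitrarily small increase of the gain, for zero-mean periodic signals with a bounded number of harmonics and responses which are Lipschitz in the frequency. The responses are reproduced exactly, on a continuum of frequencies and waveforms, by one finite-dimensional system which is convergent for every bounded input. The main step is to show that, with logarithmic weights, the future of an output increment is controlled by the past of the input increment with almost the RMS constant. Kirszbraun's extension theorem \cite{kirsz} then provides the non-linearity. The result is carried over to feedback loops, in which the only additional obstruction is the linear $H_\infty$ optimum. The resulting controllers are Lipschitz and have no resets, and the convergence statements of \cite{src} are not used.

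Section~\ref{s2} defines the problem. The realization theorem is proved in Section~\ref{s3} and its closed-loop version in Section~\ref{s4}. Section~\ref{s5} contains examples and Section~\ref{s6} concludes the paper.

\section{Preliminaries}\label{s2}
A multi-sine is a finite sum $s(t)=\mathrm{Re}\sum_i c_ie^{j\nu_it}$, with $\nu_i>0$ and vector coefficients $c_i$. Its root mean square value is $\rms(s)$. If $N$ is a matrix function of the frequency, $Ns$ is the multi-sine with coefficients $N(\nu_i)c_i$. Transfer functions act through their values at $j\nu_i$. Consider the system
\begin{equation}\label{sys}
\dot x=f(x,v),\qquad y=h(x,v),
\end{equation}
in which $x$ is finite-dimensional and $f$ and $h$ are globally Lipschitz and vanish at the origin. It is called homogeneous if $f$ and $h$ commute with multiplication by real scalars.

\begin{definition}\label{dconv}
System (\ref{sys}) is $\gamma$-convergent, with rate $\kappa>0$, if there exists $X=X^T>0$ such that the increments between any two points $(x,v)$ and $(x',v')$ satisfy
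\begin{equation}\label{diss}
2\,\delta x^TX\,\delta f\le-2\kappa\,\delta x^TX\,\delta x+\gamma^2|\delta v|^2-|\delta h|^2 .
\end{equation}
\end{definition}

Such a system has incremental $L_2$ gain at most $\gamma$ and is uniformly exponentially convergent \cite{pavlov}. Thus each bounded input on $\mathbb R$ has a unique bounded solution, the steady state, which attracts all solutions and is periodic if the input is periodic.

\begin{lemma}\label{lure}
Let $\Sigma$ be a linear system with Hurwitz state matrix, inputs $(w,\zeta)$, outputs $(z/\gamma,\xi)$ and $\|\Sigma\|_\infty<1$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then the feedback $\zeta=\phi(\xi)$ gives a $\gamma$-convergent system from $w$ to $z$.
\end{lemma}
\begin{IEEEproof}
The algebraic loop is a contraction, so it has a unique solution, which is Lipschitz in the state and in $w$. The strict bounded real lemma \cite{zdg} gives (\ref{diss}) with the additional term $\gamma^2(|\delta\zeta|^2-|\delta\xi|^2)\le0$ on the right.
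\end{IEEEproof}

Fix $\Omega=[\omega_-,\omega_+]$, with $0<\omega_-\le\omega_+<\infty$, and a number $n_0$ of harmonics. For $a=(a_1,\dots,a_{n_0})$ let $s_{\omega,a}(t)=\mathrm{Re}\sum_na_ne^{jn\omega t}$.

\begin{definition}\label{dper}
A periodic specification is a set $\D$ of triples $(\omega,a,b)$, $\omega\in\Omega$, each standing for the input-output pair $(v,y)=(s_{\omega,a},s_{\omega,b})$, with the following properties.
\begin{itemize}
\item[(P1)] $\D$ contains the triples $(\omega,0,0)$ and is invariant under the time shifts $(a_n,b_n)\mapsto e^{jn\theta}(a_n,b_n)$.
\item[(P2)] There is a constant $C$ such that, for all $(\omega,a,b)\in\D$ and $\tilde\omega\in\Omega$, some $(\tilde\omega,\tilde a,\tilde b)\in\D$ satisfies
\[
|\tilde a-a|+|\tilde b-b|\le C|\tilde\omega-\omega|(|a|+|b|).
\]
\end{itemize}
Its band is $\I=[\omega_-,n_0\omega_+]$.
\end{definition}

\begin{remark}
Both properties hold for the first $n_0$ harmonics of the responses of any $\gamma$-convergent system to the inputs $s_{\omega,a}$. For (P2), use $\omega t$ as time. A change of frequency then perturbs the vector field by $O(|\tilde\omega-\omega||a|)$ along the steady state, and by (\ref{diss}) the steady state changes by the same order.
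\end{remark}

For linear responses the frequencies need not be commensurate or separated.

\begin{definition}\label{dms}
Let $N$ be a $C^\infty$ matrix function on a neighborhood of $\Omega$ and let $M\ge1$. The associated multi-sine specification $\D$ consists of the pairs $(v,Nv)$ in which $v$ is a multi-sine with at most $M$ frequencies, all in $\Omega$. Its band is $\I=\Omega$.
\end{definition}

A specification is a set of either kind. It is homogeneous if it is invariant under multiplication by real scalars. A system \emph{realizes} $\D$ if its steady-state response to $v$ is $y$ for every $(v,y)\in\D$. The RMS Lipschitz constant $\Lambda(\D)\in[0,\infty]$ is the least constant such that
\begin{equation}\label{Lam}
\rms(y-y')\le\Lambda(\D)\,\rms(v-v')
\end{equation}
for all $(v,y),(v',y')\in\D$, including pairs with different periods. Averaging (\ref{diss}) in time shows that every $\gamma$-convergent realization has $\gamma\ge\Lambda(\D)$.

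\section{Realization of steady-state responses}\label{s3}
\subsection{Past Inputs and Future Outputs}
The all-pass filter $\alpha(s)=(1-s)/(1+s)$ is used as a finite-dimensional delay. For two elements $(v,y)$ and $(v',y')$ of $\D$ and $k\in\mathbb Z$ let
\[
p(k)=\big(\alpha^k(v-v')\big)(0),\quad q(k)=\big(\alpha^{-k}(y-y')\big)(0).
\]
For $k>0$, $p$ samples the past of the input increment and $q$ samples the future of the output increment. The sequence $p$ has the form $\sum_{i=1}^mc_iz_i^k$, with \emph{nodes} $|z_i|=1$ and $m=4n_0$ or $m=4M$. Define
\[
\|p\|_K^2=\sum_{k=1}^K\frac{|p(k)|^2}{k},\qquad \mu_K=\max_{|k|\le K}|p(k)| .
\]
In the proofs $c$ denotes constants, changing from line to line, which depend neither on $K$ nor on the two elements.

\begin{lemma}\label{key}
Let $\D$ be a specification and $\Lambda(\D)<\Lambda<\infty$. There is an integer $c_0\ge1$ such that, for all $K\ge c_0$ and any two elements of $\D$,
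\begin{equation}\label{est}
\|q\|_K\le\Lambda\|p\|_K+c_0\,\mu_{c_0K}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Multi-sine specifications are treated in Appendix~\ref{apB}. Let the elements be $(\omega,a,b)$ and $(\omega',a',b')$, let $a_*=|a|+|a'|$ and let $K\ge8n_0$. Comparison with the zero pair gives $|b|\le\Lambda|a|$ and $|b'|\le\Lambda|a'|$.

\emph{Step 1: the nearest resonance.} For each ratio $\varrho=n/n'$, with $1\le n,n'\le n_0$, let $Z_\varrho=\{(\omega,\omega')\in\Omega^2:\omega'=\varrho\omega\}$. These sets are compact and pairwise disjoint, and $Z_1\ne\emptyset$. On $\Omega^2$ the function $|\varrho\omega-\omega'|$ is comparable to the distance from $Z_\varrho$ if $Z_\varrho\ne\emptyset$, and it is bounded away from zero otherwise.

Let $(\tilde\omega,\tilde\omega')\in Z_\varrho$ be a point of their union nearest to $(\omega,\omega')$, at distance $d$. Call $n\omega$ and $n'\omega'$ \emph{partners} if $n/n'=\varrho$. The distance between partners is comparable to $d$, and any other two of the $2n_0$ frequencies are at least $1/c$ apart. The same is true of the nodes $\alpha(jn\omega)$ and $\alpha(jn'\omega')$, which are also at least $1/c$ away from all conjugate nodes. By (P2), $\D$ has elements at $\tilde\omega$ and $\tilde\omega'$ whose coefficients are within $cda_*$ of the given ones. Their signals are marked with a tilde.

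\emph{Step 2: the size of the coefficients.} We claim that
\begin{equation}\label{size}
a_*\min(1,Kd)\le c\mu_K .
\end{equation}
Let $z_1=\alpha(jn\omega)$, and let $z_2$ be the node of the partner of $n\omega$, if there is one. Let $\Pi$ be the monic polynomial whose roots are all the remaining nodes, conjugates included. Then $|\Pi(z_1)|\ge1/c$. Applying $\Pi$ of the shift operator to $2p$ gives a sequence
\[
\vartheta(k)=\Pi(z_1)a_nz_1^k-gz_2^k,
\]
with $|\vartheta(k)|\le c\mu_K$ for $0\le k\le K/2$. Without a partner the second term is absent, and $|a_n|\le c\mu_K$. Otherwise
\[
\vartheta(k)-z_2^k\vartheta(0)=\Pi(z_1)a_n(z_1^k-z_2^k),
\]
and $\max_{0\le k\le K/2}|z_1^k-z_2^k|\ge\min(1,Kd)/c$. The same argument applies to $a'$, which proves (\ref{size}).

\emph{Step 3: the case $Kd\ge1$.} Splitting the sum at $k=1/|\varphi|$ and summing the tail by parts gives, uniformly for $|\varphi|\le\pi$,
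\begin{equation}\label{ker}
\sum_{k=1}^K\frac{e^{jk\varphi}}{k}=\log\min\Big(K,\frac1{|\varphi|}\Big)+O(1).
\end{equation}
Let $\ell=\max(0,\log(1/d))\in[0,\log K]$ and
\[
R(a,a')=\frac{|a|^2+|a'|^2}{2}-\mathrm{Re}\sum_{n/n'=\varrho}a_n^*a'_{n'} .
\]
When $|p(k)|^2$ is expanded and (\ref{ker}) is applied, only the diagonal terms and the products of partners give more than $O(a_*^2)$. Hence
\[
\|p\|_K^2=(\log K-\ell)\frac{|a|^2+|a'|^2}{2}+\ell R(a,a')+O(a_*^2).
\]
The same formula holds for $q$, with $b,b'$ in place of $a,a'$. Now $R(\tilde a,\tilde a')=\rms(\tilde v-\tilde v')^2$, and similarly for the outputs. Therefore (\ref{Lam}) yields
\[
R(b,b')\le\Lambda^2R(a,a')+cda_*^2 .
\]
Since $\ell d\le1$, and $a_*\le c\mu_K$ by (\ref{size}), it follows that $\|q\|_K^2\le\Lambda^2\|p\|_K^2+c\mu_K^2$.

\emph{Step 4: the case $Kd<1$.} Both $|p(k)-\tilde p(k)|$ and $|q(k)-\tilde q(k)|$ are at most $c(1+|k|)da_*$. Thus, by (\ref{size}),
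\begin{equation}\label{near}
\|p-\tilde p\|_K+\|q-\tilde q\|_K+\max_{|k|\le K}|\tilde p(k)|\le c\mu_K .
\end{equation}
At $(\tilde\omega,\tilde\omega')$ partners coincide, and after merging them all nodes are separated. By (\ref{ker}),
\begin{align*}
\|\tilde p\|_K^2&=(\log K+O(1))\rms(\tilde v-\tilde v')^2,\\
\|\tilde q\|_K^2&=(\log K+O(1))\rms(\tilde y-\tilde y')^2 .
\end{align*}
The argument of Step 2 without partners gives $\rms(\tilde v-\tilde v')\le c\mu_K$. Hence (\ref{Lam}) implies $\|\tilde q\|_K^2\le\Lambda^2\|\tilde p\|_K^2+c\mu_K^2$, and (\ref{near}) completes the proof.
\end{IEEEproof}

\subsection{The Realization Theorem}
\begin{theorem}\label{T1}
Let $\D$ be a specification and $\Lambda(\D)<L<\infty$. There exist stable real rational filters $\mathcal A$ and $\mathcal B$, with $\|\mathcal A\|_\infty=\|\mathcal B\|_\infty=1$, and an $L$-Lipschitz static map $\phi$ such that the cascade
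\begin{equation}\label{casc}
y=\mathcal B\,\phi(\mathcal Av)
\end{equation}
realizes $\D$. It is $\gamma$-convergent for every $\gamma>L$, and it can be chosen homogeneous if $\D$ is. Consequently, the infimum of $\gamma$ over all $\gamma$-convergent realizations of $\D$ is $\Lambda(\D)$.
\end{theorem}
\begin{IEEEproof}
Fix $\Lambda\in(\Lambda(\D),L)$ and take $c_0$ from Lemma~\ref{key}. To begin with, the last term of (\ref{est}) is absorbed by looking further into the past. Let $R_i=2c_0K(4m+3)^i$. By Lemma~\ref{exps}(a) in Appendix~\ref{apA}, for each $i\ge0$,
\[
\mu_{c_0K}^2\le4^m(2m+1)\sum_{R_i/2\le l\le(2m+1)R_i}\frac{|p(l)|^2}{l}.
\]
For $i=0,\dots,J-1$ these ranges are disjoint and lie in $[1,K']$, where $K'=R_J/2$. Hence $J\mu_{c_0K}^2\le c\|p\|_{K'}^2$ and
\[
\|q\|_K\le(\Lambda+cJ^{-1/2})\|p\|_{K'},
\]
with $c$ independent of $J$. Fix $J$ such that this factor is less than $L$. Let $h_K=\sum_{k=1}^K1/k$. Since $K'/K$ is now fixed, $h_{K'}/h_K\to1$ as $K\to\infty$. Thus there is a $K$ for which any two elements of $\D$ satisfy
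\begin{equation}\label{lip}
h_K^{-1/2}\|q\|_K\le L\,h_{K'}^{-1/2}\|p\|_{K'} .
\end{equation}

Let $\mathcal A$ be the column with blocks $(kh_{K'})^{-1/2}\alpha^kI$, $1\le k\le K'$, and let $\mathcal B$ be the row with blocks $(kh_K)^{-1/2}\alpha^kI$, $1\le k\le K$. On the imaginary axis $\mathcal A^*\mathcal A=I$ and $\mathcal B\mathcal B^*=I$. Inequality (\ref{lip}) states that the rule
\[
\phi\big((\mathcal Av)(0)\big)=(\mathcal B^*y)(0),\qquad(v,y)\in\D,
\]
is well defined and $L$-Lipschitz. Moreover $\phi(0)=0$. By Kirszbraun's theorem \cite{kirsz}, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Let $\phi$ be such an extension. Since $\D$ is invariant under time shifts, $\phi((\mathcal Av)(t))=(\mathcal B^*y)(t)$ for all $t$. The steady-state output of (\ref{casc}) is therefore $\mathcal B\mathcal B^*y=y$.

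If $\gamma>L$, rescale the input and the output of $\phi$ so that it is $1$-Lipschitz and both $\mathcal A$ and $\mathcal B/\gamma$ have norm $\sqrt{L/\gamma}$. Lemma~\ref{lure} then gives $\gamma$-convergence.

Finally, the $L$-Lipschitz extensions form a convex set, which is compact for locally uniform convergence. If $\D$ is homogeneous, this set is preserved by the commuting continuous linear maps $\phi\mapsto\lambda^{-1}\phi(\lambda\,\cdot)$, $\lambda\ne0$. By the Markov--Kakutani theorem they have a common fixed point, which is a homogeneous extension.
\end{IEEEproof}

\subsection{HOSIDFs of Convergent Systems}
Let $n_0$ be odd and let $H_1,H_3,\dots,H_{n_0}$ be complex valued Lipschitz functions on $\Omega$. These are the HOSIDFs of a scalar system if its steady-state response to $r_0\sin(\omega t+\varphi)$ is
\begin{equation}\label{hos}
r_0\sum_{n\ \rm odd}|H_n(\omega)|\sin\big(n(\omega t+\varphi)+\arg H_n(\omega)\big).
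\end{equation}
These pairs form a homogeneous periodic specification $\D_H$. Define
\begin{equation}\label{vel}
V(H)=\max_{\omega\in\Omega}\Big(\sum_nn^2|H_n(\omega)|^2\Big)^{1/2},
\end{equation}
which is the largest ratio $\rms(\dot y)/\rms(\dot v)$ in $\D_H$.

\begin{corollary}\label{C1}
Every such family is the family of HOSIDFs on $\Omega$ of a homogeneous $\gamma$-convergent system. The infimum of $\gamma$ is $\Lambda(\D_H)$, and
\[
V(H)\le\Lambda(\D_H)\le\frac{\sqrt{10}}{3}V(H).
\]
The first inequality is an equality if $n_0=1$ or $\omega_+/\omega_-<n_0/(n_0-2)$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{T1} only the inequalities have to be proved. Comparing a pair with a small time shift of itself gives the first one. For two inputs with the same frequency, (\ref{Lam}) holds with the constant $V(H)$, because
\[
|r_0e^{jn\varphi}-r_0'e^{jn\varphi'}|\le n|r_0e^{j\varphi}-r_0'e^{j\varphi'}|
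\]
for $r_0,r_0'\ge0$. Inputs with different frequencies are orthogonal. Their outputs interact only through coincidences $n\omega=n'\omega'$, with $n\ne n'$ odd, and each harmonic takes part in at most one of these. For the corresponding coefficients
\[
|b_n-b'_{n'}|^2\le\Big(\frac1{n^2}+\frac1{n'^2}\Big)\big(n^2|b_n|^2+n'^2|b'_{n'}|^2\big),
\]
and the first factor is at most $10/9$. In the two special cases there are no coincidences.
\end{IEEEproof}

\section{Closed-loop responses}\label{s4}
\subsection{Achievable Steady States}
Consider a linear plant with exogenous input $w$, control input $u$, performance output $z$ and measurement $e$, described by
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dot x_p&=Ax_p+B_ww+B_uu,\\
z&=C_zx_p+D_{zw}w+D_{zu}u,\\
e&=C_ex_p+D_{ew}w,
\end{aligned}\right.
\end{equation}
with $(A,B_u)$ stabilizable and $(C_e,A)$ detectable. A controller is a system of the form (\ref{sys}) from $e$ to $u$. Choose $F_s$ and $F_o$ such that $A+B_uF_s$ and $A+F_oC_e$ are Hurwitz, and set
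\[
\dot{\hat x}=A\hat x+B_uu-F_ov,\quad v=e-C_e\hat x,\quad u=F_s\hat x+\eta .
\]
This is the Youla parametrization \cite{zdg}. It gives
\begin{equation}\label{youla}
z=P_1w+P_2\eta,\qquad v=P_3w,
\end{equation}
with $P_1,P_2,P_3$ stable. The stabilizing linear controllers correspond to $\eta=Qv$, with $Q$ stable, proper and real rational. Let $\gl=\inf_Q\|P_1+P_2QP_3\|_\infty$.

The signal $v$ does not depend on the controller, so a steady-state control law is a specification $\D$ of pairs $(v,\eta)$. The corresponding closed-loop responses are
\[
\D_{\rm cl}=\{(w,P_1w+P_2\eta):(P_3w,\eta)\in\D\}.
\]
In the periodic case $w$ is any signal $s_{\omega,a}$ with the fundamental frequency of the element of $\D$. In the multi-sine case $w$ has at most $M$ frequencies, all in $\Omega$.

\begin{assumption}\label{AS}
For all $\nu\in\I$, $P_2(j\nu)$ has full column rank and $P_3(j\nu)$ has full row rank.
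\end{assumption}

\begin{theorem}\label{T2}
Let $\D$ be a specification and suppose Assumption~\ref{AS} holds. The infimum of the numbers $\gamma$ for which some controller makes the closed loop from $w$ to $z$ a $\gamma$-convergent realization of $\D_{\rm cl}$ is
\begin{equation}\label{main}
\max\{\gl,\ \Lambda(\D_{\rm cl})\}.
\end{equation}
If $\D$ is homogeneous, homogeneous controllers suffice.
\end{theorem}
\begin{IEEEproof}
The bound $\gamma\ge\Lambda(\D_{\rm cl})$ follows by averaging (\ref{diss}). The bound $\gamma\ge\gl$ is an instance of \cite{kp}, and here it has a short proof. Restrict the two maps of the controller to $e$ in the range of $[C_e\ D_{ew}]$. By Rademacher's theorem they are both differentiable at some point. Their derivatives there define a linear controller for which (\ref{diss}) still holds.

Conversely, let $\gamma$ exceed (\ref{main}). Scale $z$ so that $\gamma>1$ and (\ref{main}) is less than one. Choose $Q_0$ such that $P_0=P_1+P_2Q_0P_3$ satisfies $\|P_0\|_\infty<1$.

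\emph{Step 1: a change of variables.} At each frequency in a neighborhood of $\I$ define
\begin{align*}
D&=(I-P_0^*P_0)^{1/2},& D_*&=(I-P_0P_0^*)^{1/2},\\
M_1&=(P_2^*D_*^{-2}P_2)^{-1/2},& M_2&=(P_3D^{-2}P_3^*)^{-1/2},\\
E&=D_*^{-1}P_2M_1,& F&=M_2P_3D^{-1},
\end{align*}
and $M_3=-FP_0^*E$. Then $E^*E=I$ and $FF^*=I$. Let
\[
U=\begin{bmatrix}P_0&D_*\\D&-P_0^*\end{bmatrix},\qquad
W=\begin{bmatrix}P_0&P_2M_1\\M_2P_3&M_3\end{bmatrix}.
\]
The matrix $U$ is the classical unitary dilation of $P_0$, and $W=\diag(I,F)\,U\diag(I,E)$. Hence $\|W\|\le1$. The equations
\begin{equation}\label{chg}
\eta=Q_0v+M_1\zeta,\qquad\xi=M_2v+M_3\zeta
\end{equation}
define an invertible linear map $(v,\eta)\mapsto(\xi,\zeta)$, which depends smoothly on the frequency. Let $\D'$ be the image of $\D$.

\emph{Step 2: $\Lambda(\D')<1$.} Take two elements of $\D$, denote increments by $\delta$, and define at each of their frequencies
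\begin{equation}\label{dw}
\delta w=D^{-1}(F^*\delta\xi+P_0^*E\,\delta\zeta).
\end{equation}
Then $M_2P_3\delta w=\delta\xi-M_3\delta\zeta$, that is $P_3\delta w=\delta v$. It follows that $\delta w=w-w'$ for admissible inputs with $P_3w=v$ and $P_3w'=v'$. Indeed, at a frequency belonging to only one element take $w=\delta w$ or $w'=-\delta w$. At a common frequency solve $P_3w'=v'$ and take $w=w'+\delta w$.

The increment of $z$ is $\delta z=P_0\delta w+D_*E\,\delta\zeta$. Thus $U$ maps $(\delta w,E\,\delta\zeta)$ to $(\delta z,F^*\delta\xi)$, and
\begin{align*}
\rms(\delta\xi)^2-\rms(\delta\zeta)^2&=\rms(\delta w)^2-\rms(\delta z)^2\\
&\ge(1-\Lambda(\D_{\rm cl})^2)\rms(\delta w)^2 .
\end{align*}
The formula for $\delta z$ gives $\rms(\delta\zeta)\le c\rms(\delta w)$, and then (\ref{dw}) gives $\rms(\delta\xi)\le c\rms(\delta w)$. Therefore $\Lambda(\D')<1$. Fix $L\in(\Lambda(\D'),1)$ and $\epsilon>0$ such that $(1+\epsilon)\max(L,1/\gamma)<1$.

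\emph{Step 3: stable rational coefficients.} Let $\chi$ be a continuous cut-off function with values in $[0,1]$, equal to one on $\I$ and compactly supported in the above neighborhood. Replace $M_1,M_2,M_3$ by $\chi M_1,\chi M_2,\chi^2M_3$, and extend them by zero and by conjugate symmetry to the whole axis. The bound $\|W\|\le1$ then holds everywhere.

By Fej\'er's theorem the $M_i$ are uniform limits of real Laurent polynomials in $\alpha$. Replace them by such polynomials, with exponents in $[-n,n]$. This changes $(\xi,\zeta)$ by a linear map which is uniformly close to the identity on $\I$. Hence a sufficiently accurate approximation has $\|W\|_\infty\le1+\epsilon$ and $\Lambda(\D')<L$.

Finally, multiply $M_1$ and $M_2$ by $\alpha^n$ and $M_3$ by $\alpha^{2n}$, which makes them stable. This multiplies $W$ on both sides by $\diag(I,\alpha^nI)$ and replaces $(\xi,\zeta)$ by $(\alpha^n\xi,\alpha^{-n}\zeta)$. Neither $\|W\|_\infty$ nor $\Lambda(\D')$ changes.

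\emph{Step 4: the controller.} The set $\D'$ is a specification. In the periodic case (P1) and (P2) are preserved by smooth invertible changes of variables such as (\ref{chg}). In the multi-sine case $\xi=0$ implies $\zeta=0$ and so $v=0$. The square matrix which maps $v$ to $\xi$ is therefore invertible on $\Omega$, and $\zeta$ is obtained from $\xi$ by a smooth matrix function.

Let $\zeta=\mathcal B\phi(\mathcal A\xi)$ be the realization of $\D'$ given by Theorem~\ref{T1}, and connect it to the observer through (\ref{chg}). The algebraic loop is a contraction, so this defines a controller. Without $\phi$ the closed loop is a cascade of stable linear systems, and
\[
\Sigma=\diag(I/\gamma,L\mathcal A)\,W\diag(I,\mathcal B)
\]
has norm less than one. Lemma~\ref{lure}, applied to $\phi(\cdot/L)$, shows that the closed loop is $\gamma$-convergent. If $(P_3w,\eta)\in\D$, the multi-sines given by (\ref{youla}) and (\ref{chg}), with the corresponding steady states of the linear blocks, satisfy all the equations of the loop. This bounded solution is the steady state, hence the claim.
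\end{IEEEproof}

\subsection{Sensitivities and Pseudo-Sensitivities}
Consider now the scalar loop $e=r-Gu$, with $G\neq0$ strictly proper and given by a minimal realization, $w=r$ and $z=e$. Then $P_2$ vanishes only at the zeros of $G$, and $P_3$ only at its poles. If $G$ has no pole or zero in $j\I$, (\ref{youla}) is an invertible change of variables on the band. Theorem~\ref{T2} then applies to every specification of pairs $(r,e)$.

As in \cite{src}, the sensitivities $S_n$ are the HOSIDFs from $r$ to $e$. The magnitude $|S_\infty(j\omega)|$ of the pseudo-sensitivity is the peak steady-state error for $r(t)=\sin(\omega t)$. Theorem~\ref{T2} and Corollary~\ref{C1} give the following result.

\begin{corollary}\label{C2}
Suppose $G$ has no pole or zero in $j\I$. Any Lipschitz functions $S_1,S_3,\dots,S_{n_0}$ on $\Omega$ are the sensitivities of a $\gamma$-convergent loop with a homogeneous controller, all other harmonics being zero. The infimum of $\gamma$ lies between $\max\{\gl,V(S)\}$ and $\max\{\gl,\frac{\sqrt{10}}{3}V(S)\}$.
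\end{corollary}

The number $1/\gamma$ is the modulus margin guaranteed by the incremental small gain theorem. The best such margin compatible with given sensitivities is thus governed by (\ref{vel}). Its relation with the pseudo-sensitivity is as follows.

\begin{corollary}\label{C3}
Every homogeneous $\gamma$-convergent loop satisfies, for all $\omega>0$,
\[
|S_\infty(j\omega)|\le\frac{\pi}{\sqrt8}\,\gamma .
\]
For no plant $G$ can the constant be reduced.
\end{corollary}
\begin{IEEEproof}
By homogeneity and uniqueness of the steady state, $e(t+\pi/\omega)=-e(t)$, so only odd harmonics occur. Small time shifts and Fatou's lemma give $\sum_nn^2|S_n|^2\le\gamma^2$. The bound follows from the Cauchy--Schwarz inequality and $\sum_{n\ \rm odd}n^{-2}=\pi^2/8$.

For sharpness let $\Omega=\{\omega\}$, with $\omega$ above the frequencies of all imaginary poles and zeros of $G$. Let $S_n=g(-1)^{(n-1)/2}n^{-2}$ for odd $n\le n_0$, and let $\sigma$ be the sum of $n^{-2}$ over these $n$. Then $|S_\infty|=g\sigma$ and $\Lambda(\D_S)=V(S)=g\sqrt\sigma$. For large $g$ this is the infimum (\ref{main}), and $\sqrt\sigma\to\pi/\sqrt8$ as $n_0\to\infty$.
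\end{IEEEproof}

\begin{remark}
There is no reverse inequality. The family with $S_{n_0}=1$ and all other terms zero has $|S_\infty|=1$, and each of its realizations has $\gamma\ge n_0$.
\end{remark}

\subsection{The Rate of Convergence}
Formula (\ref{main}) has no term which grows with the number of harmonics. That number does limit the rate of convergence. The next proof adapts the Blaschke product argument of linear theory \cite{fl}.

\begin{theorem}\label{T3}
Suppose $G$ has a real zero $\lambda>0$ and the scalar loop is $\gamma$-convergent with rate $\kappa$. Suppose the steady-state error is zero for all multi-sine references with the distinct frequencies $\nu_1,\dots,\nu_M$. Then
\begin{equation}\label{rate}
\prod_{i=1}^M\Big(1+\frac{4\kappa(\lambda+\kappa)}{\lambda^2+\nu_i^2}\Big)\le\gamma .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\beta(s)=\prod_i((s+2\kappa)^2+\nu_i^2)/(s^2+\nu_i^2)$, which has modulus one on $\mathrm{Re}\,s=-\kappa$. Let $r$ vanish for $t<0$ and have Laplace transform $\hat r(s)=\beta(s)/(s+\lambda+2\kappa)$. For $t\ge0$ it is the sum of a multi-sine $r_1$ with frequencies $\nu_i$ and a multiple of $e^{-(\lambda+2\kappa)t}$. On $\mathrm{Re}\,s=-\kappa$ the two-sided transform of $r-r_1$ is the same rational function $\hat r$. Hence
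\[
\int_{-\infty}^\infty e^{2\kappa t}|r-r_1|^2dt=\frac1{2(\lambda+\kappa)} .
\]
Apply (\ref{diss}) to the response to $r$ from rest and to the steady state for $r_1$. The error of the former satisfies
\[
\int_0^\infty e^{2\kappa t}|e(t)|^2dt\le\frac{\gamma^2}{2(\lambda+\kappa)},
\]
so that $|\hat e(\lambda)|\le\gamma/(2(\lambda+\kappa))$. On the other hand all signals are bounded and $G(\lambda)=0$. Thus $\hat e(\lambda)=\hat r(\lambda)=\beta(\lambda)/(2(\lambda+\kappa))$, and $\beta(\lambda)\le\gamma$ is (\ref{rate}).
\end{IEEEproof}

\section{Illustrative examples}\label{s5}
Both plants in this section are stable and strictly proper. Hence $\gl=1$ from $r$ to $e$.

\subsection{Responses of Reset Controllers}
The CI has $|H_n(\omega)|=4/(\pi n\omega)$ for odd $n\ge3$, see \cite{src}. By Corollary~\ref{C1}, its DF alone is realized on $\Omega$, with no harmonics, at any gain above $\max_\Omega|H_1|$. The infimal gain needed to reproduce its harmonics up to order $n_0$ grows like $\sqrt{n_0}$. In particular no $\gamma$-convergent system has all the HOSIDFs of the CI.

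The situation is different in closed loop. Consider the positioning stage $G(s)=8695/(s^2+4.36s+7627)$ of \cite{src} with a reset controller. Suppose that the steady-state equations of \cite{src} have, on $\Omega$, a family of solutions which is uniformly bounded and whose sensitivities $S_n$ are Lipschitz. These solutions need not be attractive. By Corollary~\ref{C2}, a Lipschitz controller makes $S_1,\dots,S_{n_0}$ the exact sensitivities of a globally exponentially attractive steady state. Any gain above
\[
\max\Big\{1,\ \frac{\sqrt{10}}3\sup_{\omega\in\Omega}\frac{\rms(\dot e)}{\rms(\dot r)}\Big\}
\]
can be achieved, where $e$ is the error of the reset loop. This number does not depend on $n_0$, and it is finite because $G$ is strictly proper.

\subsection{Optimal Tracking with a Bounded Actuator}
Let $G(s)=(1-s)/(1+s)^2$, $n_0\ge2$, $\omega_+/\omega_-<n_0/(n_0-1)$ and $\bar u>0$. For $r=s_{\omega,a}$ let $u_r$ minimize $\rms(r-Gu)$ over the signals $u=s_{\omega,b}$ with $\max_t|u(t)|\le\bar u$. Let $e_r=r-Gu_r$. This law is non-linear, couples the harmonics, and uses full preview of the reference.

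In terms of $b$, the cost is uniformly strongly convex, and the constraint set is convex, contains zero and does not depend on $\omega$. Uniqueness of the minimizer gives (P1). A change of frequency changes the gradient of the cost at the minimizer by $O(|\tilde\omega-\omega||a|)$, which gives (P2). For fixed $\omega$ the map $r\mapsto e_r$ is the identity minus a convex projection, so it is $1$-Lipschitz. Signals with different fundamental frequencies have no common harmonic. Therefore the pairs $(r,e_r)$ have RMS Lipschitz constant at most one.

By Theorem~\ref{T2}, for every $\epsilon>0$ there is one error feedback controller which attains the constrained optimum $e_r$ exactly in steady state for all these references, and makes the loop $(1+\epsilon)$-convergent. It is given neither the period nor the waveform. The actuator bound is not enforced during transients.

For the same plant without the constraint, a $(1+\epsilon)$-convergent loop can have zero steady-state error for all references with at most $M$ frequencies in any given interval $\Omega$. If $\omega_-<\omega_+$, (\ref{rate}) forces $\kappa\le(1+\omega_+^2)((1+\epsilon)^{1/M}-1)/4$. Hence the bound on the number of frequencies cannot be removed.

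\section{Conclusion}\label{s6}
For zero-mean periodic signals with a bounded number of harmonics, and responses which are Lipschitz over a compact interval of frequencies, the infimal incremental gain of an exact convergent realization has been shown to equal the RMS Lipschitz constant. In a feedback loop satisfying Assumption~\ref{AS}, the only other obstruction is the linear $H_\infty$ optimum. This determines which finite families of closed-loop HOSIDFs can be obtained with a given margin, up to the boundary case.

The proofs do not give a practical design. The filters have very high order and the static map comes from an extension theorem. The least order needed for a given gain, the sharpness of the rate bound (\ref{rate}), and non-linear specifications on quasi-periodic inputs remain open.

\appendices
\section{}\label{apA}
The following estimates are elementary. Averaging over shifts, as in (a), is a standard device for such sequences, see for example \cite{jn}.

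\begin{lemma}\label{exps}
Let $p(k)=\sum_{i=1}^mc_iz_i^k$ with $|z_i|=1$.
\begin{itemize}
\item[(a)] For all integers $k$ and $R\ge1$,
\[
|p(k)|^2\le\frac{4^m}{R}\sum_{l=k+R}^{k+2mR}|p(l)|^2 .
\]
\item[(b)] For $K\ge m$ and $l\ge0$, $\mu_{K+l}\le c(1+l)^m\mu_K$, where $c$ depends only on $m$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\mathsf S$ be the forward shift. For every integer $d\ge1$ the operator $\prod_i(1-z_i^{-d}\mathsf S^d)$ annihilates $p$. Hence $|p(k)|\le\sum_{i=1}^m\binom mi|p(k+id)|$, and so
\[
|p(k)|^2\le2^m\sum_{i=1}^m\binom mi|p(k+id)|^2 .
\]
Averaging over $d=R,\dots,2R-1$ gives (a).

For (b), the series $\sum_{i\ge0}p(K-m+1+i)x^i$ is a polynomial of degree less than $m$, with coefficients at most $2^m\mu_K$, divided by $\prod_i(1-z_ix)$. The coefficient of $x^i$ in the reciprocal of this product is at most $\binom{i+m-1}{m-1}$ in modulus. Negative indices are treated by reversing $k$.
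\end{IEEEproof}

\section{}\label{apB}
\begin{IEEEproof}[Proof of Lemma~\ref{key} for multi-sine specifications]
Here $\Lambda(\D)=\max_\Omega\|N\|$. Using a smooth cut-off and conjugate symmetry, extend $N$ from $\Omega$ to a compactly supported smooth function on $\mathbb R$ with norm at most $\Lambda$. Then $N(\nu)=\sum_{l\in\mathbb Z}N_l\,\alpha(j\nu)^l$, where the real matrices $N_l$ decay faster than any power of $|l|$. With $\check p(k)=p(-k)$ one has $q(k)=\sum_lN_l\check p(k-l)$.

Let $K\ge m$, and let $\rho(k)=k^{-1/2}$ for $1\le k\le K$ and $\rho(k)=0$ otherwise. Then
\begin{align*}
\rho(k)q(k)={}&\sum_lN_l\,\rho(k-l)\check p(k-l)\\
&+\sum_lN_l\big(\rho(k)-\rho(k-l)\big)\check p(k-l).
\end{align*}
By Parseval's identity the first sum has $\ell^2$ norm at most $\Lambda\|\check p\|_K$. Since $\rho$ has total variation $2$, the second has norm at most $\sum_l2|l|\,\|N_l\|\,\mu_{K+|l|}$. By Lemma~\ref{exps}(b),
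\begin{equation}\label{comm}
\|q\|_K\le\Lambda\|\check p\|_K+c\mu_K .
\end{equation}

It remains to compare $\check p$ with $p$. The sequence
\[
g(k)=\sum_{1\le|l|\le K}\frac{|p(k+l)|^2}{l}
\]
is an exponential sum with at most $n=m^2$ nodes of modulus one, and $g(0)=\|p\|_K^2-\|\check p\|_K^2$. The sums $\sum_{l=1}^K\sin(l\varphi)/l$ are bounded uniformly in $K$ and $\varphi$. Thus the convolution which maps $|p|^2$ to $g$ is bounded on $\ell^2$ uniformly in $K$. Lemma~\ref{exps}(a), applied to $g$ with $R=K$, gives
\[
|g(0)|^2\le\frac cK\sum_{k=K}^{2nK}|g(k)|^2\le\frac cK\sum_{k=0}^{(2n+1)K}|p(k)|^4 .
\]
Hence $\|\check p\|_K^2\le\|p\|_K^2+c\mu_{(2n+1)K}^2$, which together with (\ref{comm}) proves (\ref{est}).
\end{IEEEproof}

\end{document}
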